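# Worst-case rates of the forward-reflected-backward linesearch for every modulus of continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muñoz García and Roldán introduced a linesearch for the forward-reflected-backward (FRB) algorithm that is well defined for merely continuous monotone operators. They asked for its convergence rate, and observed numerically that restarting the step-size makes the method less robust. In this article we give upper and lower bounds for both versions and every modulus of continuity $\omega$. After $N$ iterations, the smallest residual has worst-case order exactly $\omega(N^{-1/2})$. The last iterate separates the two versions. With restart, the modulus is composed with itself, so a Hölder exponent $\nu$ becomes $\nu^2$. Without restart, there is no composition, but a factor $\sqrt{\log N}$ appears. This gives a sharp threshold for the version without restart: residuals always vanish if $\omega(t)\sqrt{\log(1/t)}\to0$, and they can be unbounded if this quantity is unbounded. For logarithmic moduli, all our bounds match up to constants.

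## 1. Introduction

Many problems in optimization, game theory and imaging consist in finding a zero of $A+B$, where $A$ is maximally monotone and $B$ is monotone and continuous. When $B$ has no known Lipschitz constant, or none at all, the step-size is found by a linesearch. Tseng [15] did this for the forward-backward-forward algorithm. Malitsky and Tam [8] did it for FRB, which evaluates $B$ once per step, assuming local Lipschitz continuity. Muñoz García and Roldán [9] showed that the latter linesearch may not terminate for continuous $B$. They repaired it and proved weak convergence when $B$ is uniformly continuous on weakly compact sets.

No rate is given in [9], and the Hölder case is proposed there for future research. Their experiments also raise a second question. The linesearch can restart from a fixed step-size at each iteration, or it can resume from the last accepted one, and they found the second version more robust.

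For Hölder operators, Dang and Lan [4] proved an $O(N^{-\nu/2})$ bound for the best iterate of an extragradient method with linesearch; see [16, 17] for recent work on extragradient and Tseng-type methods. For the last iterate, the rate $O(N^{-1/2})$ is known for the extragradient and optimistic gradient methods on Lipschitz variational inequalities with a constant step-size [3, 5]. Shen and Kılınç-Karzan [13] obtain a last-iterate rate for an extragradient method with backtracking under local Lipschitz continuity. We know of no last-iterate rate for these linesearch methods under an arbitrary modulus, and of no result separating the two versions.

In this article, we answer both questions for the algorithm of [9]. Let $\theta$ be the parameter of the linesearch test. Theorems 4.5 and 5.3 give the following worst-case residuals.

| Modulus $\omega(t)$ near $0$ | Best iterate, both versions | Last iterate, no restart | Last iterate, restart |
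|---|---|---|---|
| $t^\nu$, $0<\nu<1$ | $\Theta(N^{-\nu/2})$ | $N^{-\nu(1/2-\Theta(\theta^2))}$ | $N^{-\nu^2(1/2-O(\theta))}$ |
| $(\log\frac1t)^{-\alpha}$, $\alpha>0$ | $\Theta((\log N)^{-\alpha})$ | $\Theta((\log N)^{1/2-\alpha})$ | $\Theta((\log\log N)^{-\alpha})$ |

Neither version dominates the other. For Hölder operators and small $\theta$, restarting is polynomially worse. For very weak moduli, only restarting guarantees that the residuals vanish (Theorem 5.4).

The upper bounds compare FRB with exact proximal point trajectories started at its own iterates. They use the decrease of proximal residuals [2], the relative-error viewpoint of [14], and a backward recursion over final segments in the spirit of [12]. The factor $\sqrt{\log N}$ is analogous to the logarithmic loss of the last iterate of the subgradient method [7, 12]. The lower bounds combine slow rotations [6], chains of fresh coordinates [10], and operator interpolation [11]. Their new ingredient is a chain that dictates every decision of the linesearch and leaves enough slack in the monotonicity inequalities to excite rotations at many frequencies.

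Section 2 collects preliminary results, and Section 3 states the problem and the algorithm. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $J_A=(\mathrm{Id}+A)^{-1}$, and $d_K$ is the distance to a set $K$. We refer to [1] for monotone operator theory.

A *modulus* is a continuous, concave, nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is subadditive, $\omega(t)/t$ is nonincreasing, and
$$\min\{1,\lambda\}\,\omega(t)\le\omega(\lambda t)\le\max\{1,\lambda\}\,\omega(t)\qquad(\lambda>0).$$
We use these facts without further mention.

**Lemma 2.1.** Let $S$ be maximally monotone, let $w\in\mathcal H$ and $0<\gamma<\hat\gamma$, and set $r=w-J_{\gamma S}w$ and $\hat r=w-J_{\hat\gamma S}w$. Then $\|r\|\le\|\hat r\|\le(\hat\gamma/\gamma)\|r\|$.

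*Proof.* Monotonicity gives $\langle r/\gamma-\hat r/\hat\gamma,\hat r-r\rangle\ge0$. By Cauchy–Schwarz, $(\|r\|/\gamma-\|\hat r\|/\hat\gamma)(\|\hat r\|-\|r\|)\ge0$, which is the claim. ∎

**Lemma 2.2.** Let $\lambda>0$, and suppose that a family $(x_i,b_i)$ satisfies $\langle b_i-b_j,x_i-x_j\rangle\ge\lambda\|b_i-b_j\|^2$ for all $i,j$. Then there is a monotone, $\lambda^{-1}$-Lipschitz operator $G\colon\mathcal H\to\overline{\mathrm{conv}}\{b_i\}$ with $Gx_i=b_i$.

*Proof.* The set $\{(b_i,x_i-\lambda b_i)\}$ is monotone. By the Debrunner–Flor theorem [1, Section 21.2], it has a maximally monotone extension $S$ with domain in $\overline{\mathrm{conv}}\{b_i\}$. Take $G=(S+\lambda\mathrm{Id})^{-1}$. ∎

## 3. Problem Formulation

**Problem 3.1.** Let $A$ be maximally monotone, let $B\colon\overline{\mathrm{dom}}\,A\to\mathcal H$ be monotone, and suppose that $T=A+B$ is maximally monotone. Suppose that, for a modulus $\omega$,
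$$\|Bx-By\|\le\omega(\|x-y\|)\qquad(x,y\in\overline{\mathrm{dom}}\,A).\tag{3.1}$$
Let $x_0\in\mathrm{dom}\,A$ and $D>0$, and suppose that $T$ has a zero $x^*$ with $\|x_0-x^*\|\le D$. The problem is to make $\operatorname{res}(x)=\inf\{\|u\|:u\in Tx\}$ small.

**Algorithm 3.2** ([9, Algorithm 4.1 and Remark 4.6]). Let $\tau>0$, $\sigma\in(0,1)$, $\theta\in(0,1/3)$, and $e_0=0$. For $n\ge0$, set
$$x_{n+1}=J_{\gamma_nA}(x_n-\gamma_nBx_n-e_n),\qquad e_{n+1}=\gamma_n(Bx_{n+1}-Bx_n),$$
where $\gamma_n$ is the first value among $\tau_n,\tau_n\sigma,\tau_n\sigma^2,\dots$ such that
$$\|e_{n+1}\|\le\theta s_n,\qquad s_n:=\|x_{n+1}-x_n\|+\|e_n\|.\tag{3.2}$$
*With restart*, $\tau_n=\tau$. *Without restart*, $\tau_0=\tau$ and $\tau_n=\gamma_{n-1}$.

The linesearch terminates by [9, Proposition 4.2]. The range $\theta<1/3$ contains the range of [9, Theorem 4.5]. We call the numbers $\tau\sigma^k$, $k\ge0$, *grid values*.

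Define
$$w_n=x_n-e_n,\qquad u_n=\frac{w_{n-1}-w_n}{\gamma_{n-1}},\qquad q_n=\gamma_{n-1}\|u_n\|,\qquad\Omega(t)=\omega(t)+\frac t\tau .$$
The function $\Omega$ is again a modulus. For $n\ge1$, the definition of the resolvent and (3.2) give
$$u_n\in Tx_n,\qquad q_n\le(1+\theta)s_{n-1},\qquad s_{n-1}\le q_n+\|e_n\|+2\|e_{n-1}\|.\tag{3.3}$$
The letters $C$ and $c$ denote positive constants that depend only on $\theta$ and $\sigma$.

**Remark 3.3.** Section 4 uses (3.1) only in the ball of radius $2D/(\sigma(1-3\theta))$ around $x^*$. A uniformly continuous operator on a bounded convex set has a concave modulus. Hence the upper bounds apply under the uniform continuity assumption of [9], and to every continuous $B$ in finite dimension.

## 4. Main Results

We first compare the algorithm with exact proximal point trajectories. Given $m\ge0$ and $\bar x_m\in\mathcal H$, set, for $n\ge m$,
$$\bar x_{n+1}=J_{\gamma_nT}\bar x_n,\qquad\bar u_{n+1}=\frac{\bar x_n-\bar x_{n+1}}{\gamma_n},\qquad d_n=w_n-\bar x_n,\qquad\delta_{n+1}=d_n-d_{n+1}.$$
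For $m\ge1$, the *trajectory started at $x_m$* is the one with $\bar x_m=x_m$ and $\bar u_m:=u_m$. For it, $d_m=-e_m$. Monotonicity gives $\langle\bar u_n-\bar u_{n-1},\bar u_n\rangle\le0$, that is,
$$\|\bar u_n\|^2+\|\bar u_n-\bar u_{n-1}\|^2\le\|\bar u_{n-1}\|^2\qquad(n>m).\tag{4.1}$$

**Proposition 4.1.** Set $\bar D=D/(1-3\theta)$. For both versions, the following hold.

1. For every $\bar x_m$ and every $N\ge m$,
$$\|d_N\|^2+\sum_{n=m+1}^N\|\delta_n-e_n\|^2\le\|d_m\|^2+\sum_{n=m+1}^N\|e_n\|^2.\tag{4.2}$$
2. We have $\sum_ns_n^2\le\bar D^2$, and all $x_n$ and $w_n$ lie within distance $\bar D$ of $x^*$.
3. For $1\le m\le N$,
$$(1-3\theta)\Big(\sum_{n=m}^Ns_n^2\Big)^{1/2}\le\|u_m\|\Big(\sum_{n=m}^N\gamma_n^2\Big)^{1/2}+3\|e_m\|.\tag{4.3}$$

*Proof.* (1) Since $\delta_n=\gamma_{n-1}(u_n-\bar u_n)$ and $x_n-\bar x_n=d_n+e_n$, monotonicity gives $\langle\delta_n,d_n+e_n\rangle\ge0$. Hence
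$$\|d_{n-1}\|^2=\|d_n+\delta_n\|^2\ge\|d_n\|^2+\|\delta_n-e_n\|^2-\|e_n\|^2,$$
and it remains to sum.

(2) Since $\delta_{n+1}-e_{n+1}=w_n-x_{n+1}-\gamma_n\bar u_{n+1}$, we have
$$s_n\le\|\delta_{n+1}-e_{n+1}\|+\gamma_n\|\bar u_{n+1}\|+2\|e_n\|.\tag{4.4}$$
Take $\bar x_n\equiv x^*$ and $S^2=\sum_{n\le N}s_n^2$. Then (3.2), (4.2) and (4.4) give $S\le D+3\theta S$, so $S\le\bar D$. Now (4.2) gives $\|w_n-x^*\|\le D+\theta\bar D$, and therefore $\|x_n-x^*\|\le D+2\theta\bar D\le\bar D$.

(3) Use the trajectory started at $x_m$. Put $S^2=\sum_{n=m}^Ns_n^2$ and $\varepsilon^2=\sum_{n=m}^{N+1}\|e_n\|^2$. By (4.1), (4.2) and (4.4),
$$S\le3\varepsilon+\|u_m\|\Big(\sum_{n=m}^N\gamma_n^2\Big)^{1/2}.$$
By (3.2), $\varepsilon\le\|e_m\|+\theta S$, and the result follows. ∎

We call iteration $n$ *tested* if $\gamma_n=\tau$ or if $\gamma_n/\sigma$ was rejected at that iteration. With restart, every iteration is tested. Without restart, the first iteration at which a given step-size is used is tested.

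**Proposition 4.2.** The following hold.

1. If iteration $n$ is tested, then $s_n\le\frac3{\theta\sigma}\gamma_n\Omega(s_n)$.
2. For every $N\ge1$, there is $m\in\{1,\dots,N\}$ with $\|u_m\|\le C\,\Omega(D/\sqrt N)$ and $\|e_m\|\le CD/\sqrt N$.

*Proof.* (1) The claim is clear if $\gamma_n=\tau$ or $s_n=0$. Otherwise, let $\hat x$ be the trial point for $\gamma_n/\sigma$, and set $\hat s=\|\hat x-x_n\|+\|e_n\|$. Lemma 2.1, applied to $A+Bx_n$ and $w_n$, gives
$$\|x_{n+1}-w_n\|\le\|\hat x-w_n\|\le s_n/\sigma.$$
In particular, $s_n\le\|\hat x-w_n\|+2\|e_n\|\le3\hat s$. The rejection implies $\theta\hat s<(\gamma_n/\sigma)\,\omega(\hat s)$. Therefore
$$\frac{\gamma_n}\sigma>\frac{\theta\hat s}{\omega(\hat s)}\ge\frac{\theta s_n}{3\omega(s_n)}.$$

(2) Let $n$ minimize $s_n$ over $\{0,\dots,N-1\}$, so that $s_n\le\bar D/\sqrt N$. There is a tested iteration $k\le n$ with $\gamma_k=\gamma_n$. Since $s_k\ge s_n$, (1) gives $s_n/\gamma_n\le C\,\Omega(s_n)$. Take $m=n+1$ and use (3.2) and (3.3). ∎

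Without restart, errors accumulate between tested iterations. The next proposition shows that they accumulate quadratically.

**Proposition 4.3.** Without restart, the following hold.

1. If $1\le m\le N$ and $\|e_n\|\le\eta$ for $m\le n\le N$, then $q_N^2\le Cq_m^2+C\eta^2\log(N+1)$.
2. There is an absolute constant $C_*$ such that $s_{N-1}\le CDN^{-1/2+C_*\theta^2}$ for all $N\ge1$.

*Proof.* Fix $N$, put $k_n=N+1-n$, and define
$$F_t=\sum_{n=N-t+1}^Nk_nq_n^2,\qquad\varepsilon_t^2=\sum_{n=N-t}^N\|e_n\|^2.$$
We first show that
$$F_t\le\tfrac12t(t+5)\,q_{N-t}^2+8t\varepsilon_t^2\qquad(1\le t<N).\tag{4.5}$$

Let $l=N-t$ and use the trajectory started at $x_l$. Write $\gamma=\gamma_{l-1}$, $q=q_l$, $\varepsilon=\varepsilon_t$ and $\Delta_n=\|\bar u_n-\bar u_{n-1}\|$. In the sums below, $n$ runs from $l+1$ to $N$. By (4.2), $\|d_n\|\le\varepsilon$ for $l\le n\le N$, and $\sum\|\delta_n\|^2\le4\varepsilon^2$. Moreover,
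$$F_t=\sum k_n\gamma_{n-1}^2\|\bar u_n\|^2+2\sum k_n\gamma_{n-1}\langle d_{n-1}-d_n,\bar u_n\rangle+\sum k_n\|\delta_n\|^2.$$

The step-sizes are nonincreasing, so (4.1) bounds the first term by
$$\tfrac12t(t+1)q^2-\tfrac12\gamma^2\sum k_n^2\Delta_n^2.$$
The numbers $k_n\gamma_{n-1}$ decrease from at most $t\gamma$ to $0$ at $n=N+1$. Summation by parts therefore bounds the second term by
$$4t\varepsilon q+2\varepsilon\gamma\sum k_n\Delta_n.$$
The third term is at most $4t\varepsilon^2$. Since $2\varepsilon x-x^2/2\le2\varepsilon^2$ and $4\varepsilon q\le2q^2+2\varepsilon^2$, we obtain (4.5).

Now let $\pi_1=1$ and $\pi_{t+1}=\pi_t\big(1+\frac{2(t+1)}{t(t+5)}\big)$. Then $\pi_t/t^2$ lies between two positive absolute constants. Put $h_t=F_t/\pi_t$, so that $h_1=q_N^2$. From $F_{t+1}=F_t+(t+1)q_{N-t}^2$ and (4.5) we get
$$h_t\le h_{t+1}+16\varepsilon_t^2/\pi_{t+1}\qquad(1\le t<N).\tag{4.6}$$

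(1) We may assume $m<N$. For $t\le N-m$ we have $\varepsilon_t^2\le(t+1)\eta^2$. Sum (4.6) over $t<N-m$, and bound $h_{N-m}$ by (4.5).

(2) Let $0<\kappa\le1/2$, and define
$$\mathsf Q^2=\sum_{n=1}^Nk_n^{\kappa-1}q_n^2,\qquad\mathsf E^2=\sum_{n=1}^Nk_n^{\kappa-1}\|e_n\|^2.$$
Multiply (4.6) by $t^\kappa$, use $t^\kappa\le(t+1)^\kappa-\kappa(t+1)^{\kappa-1}$, and sum:
$$\kappa\sum_{t=1}^Nt^{\kappa-1}h_t\le N^\kappa h_N+16\sum_{t<N}t^\kappa\varepsilon_t^2/\pi_{t+1}.$$
If $k_n\le N/2$, the terms with $k_n\le t\le2k_n$ give $q_n^2$ a coefficient of at least an absolute constant times $\kappa k_n^{\kappa-1}$ on the left. If $k_n>N/2$, then $k_n^{\kappa-1}\le2N^{\kappa-1}$. On the right, the coefficient of $\|e_n\|^2$ is at most an absolute constant times $k_n^{\kappa-1}$, and $F_N\le N\sum q_n^2$. Hence, for an absolute constant $C_2$,
$$\kappa\mathsf Q^2\le C_2\mathsf E^2+C_2N^{\kappa-1}\sum_{n=1}^Nq_n^2.$$

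Consecutive weights $k_n^{\kappa-1}$ differ by a factor of at most $2$, and $e_0=0$. Thus (3.2) and (3.3) give $\mathsf E\le\theta(\mathsf Q+4\mathsf E)$.

Suppose that $\theta\le1/8$ and $8C_2\theta^2\le1/2$, and take $\kappa=8C_2\theta^2$. Then $\mathsf E\le2\theta\mathsf Q$, and Proposition 4.1(2) yields $\mathsf Q^2\le CD^2N^{\kappa-1}$. Finally, $s_{N-1}\le\mathsf Q+4\mathsf E\le2\mathsf Q$.

For the remaining values of $\theta$, enlarge $C_*$ so that $C_*\theta^2\ge1/2$, and use $s_{N-1}\le\bar D$. ∎

Set
$$a=\Big(\frac{1-3\theta}{1+\theta}\Big)^2,\qquad\rho=\max\Big\{\frac a2,\ \frac12-C_*\theta^2\Big\}.$$

**Proposition 4.4.** Let $N\ge1$. Without restart, $s_N\le CDN^{-\rho}$. With restart,
$$s_N\le CD^{1-a}\big(\tau\,\Omega(D/\sqrt N)\big)^a.$$

*Proof.* Put $E_j=\sum_{n=j}^Ns_n^2$ and $\Gamma_j=\sum_{n=j}^N\gamma_n^2$. By (3.2), (3.3) and (4.3), we have $aE_j\le s_{j-1}^2(\sqrt{\Gamma_j}/\gamma_{j-1}+1)^2$. Hence
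$$E_{j-1}\ge\Big(1+\frac{a\gamma_{j-1}^2}{(\sqrt{\Gamma_j}+\gamma_{j-1})^2}\Big)E_j\qquad(1\le j\le N).\tag{4.7}$$

Without restart, $\Gamma_j\le(N-j+1)\gamma_{j-1}^2$. Therefore
$$\bar D^2\ge s_N^2\prod_{t=1}^N\Big(1+\frac a{(\sqrt t+1)^2}\Big)\ge c\,s_N^2N^a.$$
Together with Proposition 4.3(2), this proves the first claim.

With restart, take $m$ from Proposition 4.2(2) and put $X=1+\Gamma_m/\tau^2$. The factor in (4.7) is at least $1+a\xi_j$, where $\xi_j=(\Gamma_{j-1}-\Gamma_j)/(\sqrt{\Gamma_j}+\tau)^2$. Since all step-sizes are at most $\tau$,
$$\sum_{j=m+1}^N\xi_j\ge\int_{\Gamma_N}^{\Gamma_m}\frac{d\Gamma}{(\sqrt\Gamma+\tau)^2}\ge\log X-3,\qquad\sum_j\xi_j^2\le\int_0^\infty\frac{4\tau^2\,d\Gamma}{(\Gamma+\tau^2)^2}=4.$$
Using $\log(1+x)\ge x-x^2/2$, we obtain $s_N^2\le CE_mX^{-a}$.

Let $R=\tau\,\Omega(D/\sqrt N)$, which is at least $D/\sqrt N$. By Proposition 4.1 and the choice of $m$,
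$$E_m\le C\min\{D^2,R^2X\}\le CD^{2(1-a)}(R^2X)^a.$$
The second claim follows. ∎

**Theorem 4.5.** In the context of Problem 3.1, let $(x_n)$ be generated by Algorithm 3.2 and let $N\ge2$. Then the following hold.

1. For both versions, $\min_{1\le n\le N}\operatorname{res}(x_n)\le C\,\Omega(D/\sqrt N)$.
2. Without restart, $\operatorname{res}(x_N)\le C\sqrt{\log N}\;\Omega(DN^{-\rho})$.
3. With restart, $\operatorname{res}(x_N)\le C\,\Omega\big(D^{1-a}(\tau\,\Omega(D/\sqrt N))^a\big)$.
4. For both versions, $(x_n)$ converges weakly to a zero of $A+B$.

*Proof.* Assertion (1) follows from Proposition 4.2(2). Assertion (3) follows from (3.3) and Propositions 4.2(1) and 4.4.

(2) Let $\gamma=\gamma_{N-1}$, let $k$ be the first index with $\gamma_k=\gamma$, and put $S=\max_{k\le n<N}s_n$. Iteration $k$ is tested, so $s_k$ and $q_{k+1}$ are at most $C\gamma\,\Omega(S)$. By (3.1), $\|e_n\|\le\gamma\,\omega(S)$ for $k<n\le N$.

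Apply Proposition 4.3(1) from $k+1$ to each such $n$, and use (3.3). This gives
$$S\le C\gamma\sqrt{\log N}\,\Omega(S).$$
Since $s_{N-1}\le S$, it follows that $s_{N-1}/\gamma\le C\sqrt{\log N}\,\Omega(s_{N-1})$. We conclude by (3.3) and Proposition 4.4.

(4) We have $\liminf\|u_m\|=0$. Indeed, $s_n\to0$, and either infinitely many iterations are tested or the step-size is eventually constant.

For the trajectory started at $x_m$ and every $n\ge m$, (4.1) and (4.2) give
$$\|\bar u_n\|\le\|u_m\|,\qquad\|x_n-\bar x_n\|\le2\Big(\sum_{k\ge m}\|e_k\|^2\Big)^{1/2}.$$
Hence the distance from $(x_n,0)$ to the graph of $T$ tends to $0$. This graph is sequentially weak-strong closed, so every weak sequential cluster point of $(x_n)$ is a zero of $T$.

For every zero $\hat x$, (4.2) gives $\|w_{n+1}-\hat x\|^2\le\|w_n-\hat x\|^2+\|e_{n+1}\|^2$. Hence $\|x_n-\hat x\|$ converges, and Opial's lemma [1, Lemma 2.47] applies. ∎

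## 5. Lower Bounds

In this section we prescribe a trajectory, and then build an operator $B$ for which the linesearch follows it.

### 5.1. The construction

Let $\mathcal N$ be $\mathbb N$ or a finite initial segment of it. Let $\mathcal H=\ell^2(\mathcal N)\times\mathcal Y$, where $\ell^2(\mathcal N)$ has orthonormal basis $(f_k)$. The space $\mathcal Y$ is a Hilbert sum of copies of $\mathbb C=\mathbb R^2$, called *modes*. Given frequencies $\mu_j>0$, set
$$A(z,y)=\big(0,(\mathrm i\mu_jy^j)_j\big).$$
On its natural domain, $A$ is skew-adjoint and hence maximally monotone. The *speed* of a set of modes is $(\sum\mu_j^2|y^j|^2)^{1/2}$, where the sum is over that set.

Choose nonincreasing grid values $\gamma_n$, levels $\beta_n>0$, and finitely supported forces $p_n\in\mathcal Y$ such that
$$\beta_0=\beta_1,\qquad\beta_{n+1}\le2\beta_n,\qquad p_0=p_1=0,\qquad\sum_n\gamma_{n-1}^2\beta_n^2<\infty.$$
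Here and below, a quantity with index $-1$ equals the one with index $0$. Put $b_n=(-\beta_ng_n,p_n)$, where
$$g_0=f_0,\qquad g_1=f_1+\tfrac12f_0,\qquad g_n=f_n-\tfrac18f_{n-1}\quad(n\ge2).$$
From $x_0=(0,y_0)\in\mathrm{dom}\,A$, define $x_n=(z_n,y_n)$ by
$$x_{n+1}=J_{\gamma_nA}\big(x_n-\gamma_nb_n-\gamma_{n-1}(b_n-b_{n-1})\big).\tag{5.1}$$
We add an index $*$, with $x_*=(\frac12\sum_k\gamma_{k-1}\beta_kf_k,\,0)$ and $b_*=0$. We require
$$\|p_n\|\le\beta_n,\qquad|\langle p_n,y_j\rangle|\le\gamma_{n-1}\beta_n^2/32\qquad(n,j\in\mathcal N).\tag{5.2}$$
In particular, $\|b_n\|\le2\beta_n$.

Rejections will be produced by a penalty for leaving the set
$$K=\big\{(z,y):\langle z,f_0\rangle\le\gamma_0\beta_0,\ \ \langle z,f_k\rangle\le(\gamma_{k-1}+\gamma_k)\beta_k\text{ for }k\ge1\big\}.$$
For $\beta,\gamma>0$, set $\Lambda=24/\theta$, $h=\Lambda^2\beta/(1-\sigma)$ and $\delta=(1-\sigma)\gamma\beta$. Let
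$$V_{\beta,\gamma}=\nabla(\phi\circ d_K),\qquad\text{where }\phi'(t)=h\min\{1,t/\delta\}.$$
This operator is monotone, bounded by $h$, and $(h/\delta)$-Lipschitz.

**Proposition 5.1.** Under these assumptions, the following hold.

1. Let $I\subset\mathcal N$ contain both or neither of $0$ and $1$. Suppose that $\beta_n\le\bar\beta$ and $\gamma_{n-1}\ge\gamma$ on $I$, and let $\beta\le\bar\beta$. There is a monotone $G\colon\mathcal H\to\mathcal H$, bounded by $2\bar\beta$, such that $B_I=G+V_{\beta,\gamma}$ maps $x_n$ to $b_n$ for $n\in I$, and to $0$ for the other indices in $\mathcal N\cup\{*\}$. Moreover, for a constant $C_1=C_1(\theta,\sigma)\ge128$,
$$\|B_Ix-B_Ix'\|\le C_1\min\{\bar\beta,\|x-x'\|/\gamma\}.\tag{5.3}$$
2. Suppose that $Bx_j=b_j$ for all $j\in\mathcal N$. The step-size $\gamma_n$ passes (3.2) at iteration $n$ if the modes on which $p_{n-1}$ and $p_n$ vanish have speed at least $6\beta_n/\theta$ at $x_{n+1}$.
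3. Suppose that $Bx_j=b_j$ for all $j\in\mathcal N$ and that $B-V_{\beta,\gamma}$ is monotone. If $\beta_{n-1}=\beta_n=\beta$, $\gamma_n\ge\gamma$, and $\|Ax_n\|\le14\beta/\theta$, then every $\gamma'\ge\max\{\gamma_n/\sigma,\gamma_{n-1}\}$ fails (3.2) at iteration $n$.

*Proof.* (1) By (5.1), for $k\ge1$ the coordinate $\langle z_j,f_k\rangle$ satisfies
$$\langle z_j,f_k\rangle\ \begin{cases}=0,&j\le k,\\=(\gamma_{k-1}+\gamma_k)\beta_k,&j=k+1,\\\in[\tfrac12\gamma_{k-1}\beta_k,\ \gamma_{k-1}\beta_k],&j\ge k+2\text{ or }j=*.\end{cases}$$
The coordinate $\langle z_j,f_0\rangle$ equals $0$, $\gamma_0\beta_0$ and $\frac12(\gamma_0+\gamma_1)\beta_0$ for $j=0,1,2$, and equals $\frac12\gamma_0\beta_0$ for all other indices. Thus every $x_j$ lies in $K$, where $V_{\beta,\gamma}$ vanishes.

For $j\ne n$ and $(n,j)\ne(1,0)$, these formulas give
$$\beta_n\langle g_n,z_j-z_n\rangle\ge\gamma_{n-1}\beta_n^2/8.$$
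Indeed, for $n\ge2$ both components of $g_n$ contribute nonnegatively. The component $f_{n-1}$ gives the bound when $j<n$, and the component $f_n$ gives it otherwise. For $n=0$ and $n=1$, the left side is at least $\gamma_0\beta_0^2/2$ and $\gamma_0\beta_0^2/4$, respectively.

By (5.2), it follows that $\langle b_n,x_n-x_j\rangle\ge\gamma_{n-1}\|b_n\|^2/64$. For the exceptional pair, $\langle b_1-b_0,x_1-x_0\rangle=\gamma_0\beta_0^2/2$. Hence the prescribed values satisfy the hypothesis of Lemma 2.2 with $\lambda=\gamma/128$. This yields $G$ and (5.3).

(2) We have $\|e_{n+1}\|\le2\gamma_n(\beta_n+\beta_{n+1})\le6\gamma_n\beta_n$. The unforced modes move by $\gamma_n$ times their speed at $x_{n+1}$.

(3) Let $x'$ be the trial point. Since $x_n=J_{\gamma'A}(x_n+\gamma'Ax_n)$ and $\|e_n\|\le4\gamma'\beta$,
$$\|x'-x_n\|+\|e_n\|\le\gamma'(\|b_n\|+\|Ax_n\|)+2\|e_n\|\le\Lambda\gamma'\beta.$$
The coordinate $f_n$ shows that $d_K(x')\ge(\gamma'-\gamma_n)\beta\ge(1-\sigma)\gamma'\beta\ge\delta$. As $x_n\in K$,
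$$\langle Bx'-Bx_n,x'-x_n\rangle\ge\langle V_{\beta,\gamma}x',x'-x_n\rangle\ge h\,d_K(x')\ge\Lambda^2\gamma'\beta^2.$$
Thus $\gamma'\|Bx'-Bx_n\|\ge\Lambda\gamma'\beta$, and (3.2) fails. ∎

The next lemma shows that (5.2) leaves room to excite one mode on each time scale.

**Lemma 5.2.** Let $j\ge1$ and $W_j=[M-3\cdot4^j,\ M-2\cdot4^j)$. Suppose that $\gamma_n=\gamma$ for $M-3\cdot4^j-1\le n<M$, and that $\beta_n=\beta'$ on $W_j$. Consider a mode of frequency $2^{-j}/\gamma$ that starts at $0$. It can be forced during $W_j$ only, in accordance with (5.2), so that its speed is at least $\beta'/40$ for $M-4^j\le n\le M$.

*Proof.* Write $r=(1+\mathrm i2^{-j})^{-1}=|r|\varphi$, and take $p_k=2^{-j}(\beta'/8)\varphi^k$ in this mode for $k\in W_j$. By (5.1), $p_k$ contributes $-2\gamma rp_k$ at time $k+1$. It contributes $-\gamma r^{n-k-1}(2r-1)p_k$ at each time $n$ with $k+2\le n\le M$.

Since $|2r-1|=1$, the amplitude never exceeds $\gamma\beta'2^j/4$, which gives (5.2). For $M-4^j\le n\le M$, all $4^j$ contributions have the same argument, and $|r|^{n-k-1}\ge e^{-3/2}>1/5$. The amplitude is then at least $\gamma\beta'2^j/40$. ∎

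The windows $W_j$ are disjoint, so the lemma can be applied to several modes at once.

### 5.2. Sharpness of the rates

**Theorem 5.3.** There is $C_0=C_0(\theta,\sigma)$ with the following property. Let $D>0$, and suppose that $\lim_{t\downarrow0}\tau\omega(t)/t>C_0$, the value $+\infty$ being allowed. For every sufficiently large $N$, each assertion below holds for some finite-dimensional instance of Problem 3.1 in which $A$ is linear and $B$ is defined on the whole space.

1. For both versions, $\min_{1\le n\le N}\operatorname{res}(x_n)\ge c\,\omega(D/\sqrt N)$.
2. Without restart, $\operatorname{res}(x_N)\ge c\sqrt{\log N}\;\omega(DN^{-1/2+c_*\theta^2})$, where $c_*>0$ is absolute.
3. With restart, $\operatorname{res}(x_N)\ge c\,\omega\big(\tau\,\omega(D/\sqrt N)\big)$.

*Proof.* Put $\zeta=D/\sqrt N$ and $C_0=4C_1/\sigma$. We use the construction with $\gamma_n\equiv\gamma$, base level $\beta=\theta\zeta/(24\gamma)$, and largest level $\bar\beta$. In each case, $Z=\gamma\bar\beta$ does not depend on $\gamma$ and tends to $0$ as $N\to\infty$.

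Let $\gamma$ be the smallest grid value with $C_1Z/\gamma\le\omega(Z)/2$. For large $N$ it exists, and
$$\gamma\le\tau/2,\qquad c\,\omega(Z)\le\bar\beta\le\omega(Z)/256.$$
By (5.3), $B_{\mathcal N}$ has modulus $\omega/2$.

We always include an unforced mode, the *carrier*, with initial amplitude $D/2$ and frequency $\mu_0=1/(\gamma\sqrt N)$. Its amplitude stays above $D/4$ up to time $N$, so its speed lies in $[6\beta/\theta,12\beta/\theta]$. In each case $\sum\beta_n^2\le3N\beta^2$. Hence $x_*$ is a zero within distance $D$ of $x_0$.

(1) Take $\mathcal N=\{0,\dots,N\}$, $\beta_n\equiv\beta$, $p_n\equiv0$ and $B=B_{\mathcal N}$. By Proposition 5.1, at every iteration $n<N$ the value $\gamma$ passes the test and all larger grid values fail. So both versions follow (5.1). The carrier gives $\operatorname{res}(x_n)\ge6\beta/\theta\ge c\,\omega(\zeta)$.

(2) Take $\mathcal N=\{0,\dots,N\}$. Let $J$ be the largest integer with $4^{J+1}\le N$, and set
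$$\lambda^2=1+(\theta/240)^2,\qquad\beta^{(j)}=\beta\lambda^{\min\{J-j,\lfloor J/2\rfloor\}}\quad(0\le j\le J).$$
For $1\le j<J$, block $j$ consists of the indices $N-4^{j+1}\le n<N-4^j$. Block $J$ consists of all earlier indices, and block $0$ of all later ones. Put $\beta_n=\beta^{(j)}$ on block $j$. Since $\lambda^2\le2$, we have $\sum\beta_n^2\le3N\beta^2$ and
$$c\,\zeta N^{c_*\theta^2}\le Z=\tfrac\theta{24}\zeta\lambda^{\lfloor J/2\rfloor}\le\zeta N^{1/8}.$$

Add modes $j=1,\dots,J$ as in Lemma 5.2 with $M=N$, and take $B=B_{\mathcal N}$. If $n<N$ lies in block $j$, then the carrier and the modes $i>j$ are unforced at times $n-1$ and $n$. Their squared speed at $x_{n+1}$ is at least
$$\Big(\frac{6\beta}\theta\Big)^2+\sum_{i>j}\Big(\frac{\beta^{(i)}}{40}\Big)^2\ge\Big(\frac{6\beta^{(j)}}\theta\Big)^2,$$
by the choice of $\lambda$. So $\gamma$ passes the test at every iteration, and all larger grid values fail at iteration $0$. The version without restart therefore follows (5.1).

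At least $J/2$ of the added modes have $\beta^{(j)}=\bar\beta$, and $p_N=0$. Hence
$$\operatorname{res}(x_N)\ge\sqrt{J/2}\;\bar\beta/40\ge c\sqrt{\log N}\,\omega(Z).$$

(3) Start from the data of (1) with $\mathcal N=\{0,\dots,N-1\}$, and put $M=N-2$. We make three changes.

First, delete from $K$ the constraints with $k\ge M$.

Second, define $x_{M+1}$ with the step-size $\tau$ instead of $\gamma$. This adds $(\tau-\gamma)\beta g_M$ to $z_{M+1}$, and the new point lies in $K$. For all $j\le M$,
$$\langle g_j,g_M\rangle\ge-\tfrac18=\langle g_{M+1},g_M\rangle.$$
Hence none of the quantities $\langle b_{M+1}-b_j,x_{M+1}-x_j\rangle$ decreases, including the one with $j=*$. So $G$ and $B_{\mathcal N}$ exist as before.

Third, take
$$B(z,y)=B_{\mathcal N}(z,y)+\Big(\tfrac12\omega\big((\langle z,f_{M+1}\rangle-\gamma\beta)_+\big)f_{M+1},\ 0\Big).$$
The added term is monotone, has modulus $\omega/2$, and vanishes at $x_0,\dots,x_{M+1}$ and $x_*$.

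The iterations $n<M$ proceed as in (1). For large $N$ we have $\tau\mu_0\le C\tau\omega(\zeta)/D\le1$. So at iteration $M$, the trial step $\tau$ moves the carrier by at least $6\tau\beta/(\sqrt2\,\theta)$, whereas $\tau\|b_{M+1}-b_M\|\le2\tau\beta$. Thus $\tau$ is accepted.

Whichever step-size $\gamma'$ is accepted next, we get $\langle z_N,f_{M+1}\rangle=(\tau+\gamma')\beta$. In this coordinate, $A$ and $V_{\beta,\gamma}$ vanish and $G$ is bounded by $2\beta$. Since $\gamma\le\tau/2$ and $\beta\le\omega(\gamma\beta)/256$,
$$\operatorname{res}(x_N)\ge\tfrac12\omega\big((\tau-\gamma)\beta\big)-2\beta\ge\tfrac18\omega(\tau\beta)\ge c\,\omega(\tau\omega(\zeta)).\qquad∎$$

Under the assumption of Theorem 5.3, we have $\Omega\le2\omega$ near $0$. The table of Section 1 thus follows from Theorems 4.5 and 5.3. Theorem 5.3(2) also covers $\omega(t)=Lt$ with $\tau L>C_0$. So even for Lipschitz operators, the last iterate without restart can be polynomially slower than $N^{-1/2}$.

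### 5.3. When do the residuals vanish?

The instances above depend on $N$. For weak moduli, they can be joined into a single instance.

**Theorem 5.4.** Fix $\tau$, $\sigma$, $\theta$ and a modulus $\omega$.

1. With restart, $\operatorname{res}(x_n)\to0$ for every instance of Problem 3.1.
2. Without restart, the same holds if $\omega(t)\sqrt{\log(1/t)}\to0$ as $t\downarrow0$.
3. If $\limsup_{t\downarrow0}\omega(t)\sqrt{\log(1/t)}=\infty$, there is an instance in $\ell^2$, with $B$ defined on the whole space, for which the version without restart satisfies $\limsup_n\operatorname{res}(x_n)=\infty$.

*Proof.* Assertions (1) and (2) follow from Theorem 4.5.

For (3), take $\mathcal N=\mathbb N$ and split it into consecutive finite stages $I_1,I_2,\dots$. Suppose that the stages before $I_l$ have been defined and end with the step-size $\gamma^\circ$. For $l=1$, put $\gamma^\circ=\tau$.

For a large integer $N$, set $\zeta=2^{-l}/\sqrt N$. Let $\gamma$ be the smallest grid value such that $\beta:=\zeta/\gamma$ satisfies $C_1\beta\le2^{-l}\omega(\zeta)$. The hypothesis implies $\omega(t)/t\to\infty$. Hence $\gamma\to0$ and $\beta\to0$ as $N\to\infty$, and $\beta\ge c2^{-l}\omega(\zeta)$. We take $N$ so large that $\gamma<\gamma^\circ$ and, for $l>1$, that $\beta$ is at most $\theta/24$ times the level of the previous stage.

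The carrier of stage $l$ has initial amplitude $12\cdot2^{-l}/\theta$ and frequency $2^l\beta=1/(\gamma\sqrt N)$. Its initial speed is $12\beta/\theta$. Consequently, the carriers of all later stages have combined speed at most $\beta$.

Put $\beta_n=\beta$ on $I_l$, and divide this stage into three phases.

- (a) Keep the step-size $\gamma^\circ$ for at least three iterations, and until the modes of earlier stages have combined speed at most $\beta$.
- (b) Multiply the step-size by $\sigma$ at each iteration, until it equals $\gamma$.
- (c) Perform $N$ iterations with step-size $\gamma$, arriving at the last index $M$ of the stage. During them, excite new modes $j=1,\dots,J$ as in Lemma 5.2, where $J$ is the largest integer with $4^{J+1}\le N$.

The earlier stages have finitely many modes, and these decay geometrically in (a). Hence the sum of $\gamma_n^2$ over (a) and (b) is $O(\log(1/\beta))$, with a constant independent of $N$. After multiplication by $\beta^2$, it tends to $0$.

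So, for large $N$, the carrier loses at most one tenth of its speed in (a) and (b). Its speed then stays above $6\beta/\theta$ up to time $M+1$. Also, $\sum_{n\in I_l}\gamma_{n-1}^2\beta_n^2\le2\cdot4^{-l}$. Finally, by the hypothesis on $\omega$, we can choose such an $N$ with $\beta\sqrt J/40\ge l$.

All requirements of Section 5.1 now hold. Define $B=\sum_lB_{I_l}$, using in each term the values $\beta$ and $\gamma$ of its stage. By (5.3), $B_{I_l}$ has modulus $2^{-l}\omega$, and it vanishes at $x_*$. Hence the series converges, $B$ is monotone with modulus $\omega$, and $x_*$ is a zero of the maximally monotone operator $A+B$.

By Proposition 5.1(2), every prescribed step-size passes the test. In phase (b) we have $\|Ax_n\|\le14\beta/\theta$, so the initial trial $\gamma_{n-1}$ fails by Proposition 5.1(3). The algorithm therefore follows (5.1). At the end of stage $l$, the excited modes give $\operatorname{res}(x_M)\ge\beta\sqrt J/40\ge l$. ∎

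**Remark 5.5.** It is stated in [9, Remark 4.6] that the convergence proof carries over to the version without restart. Theorem 4.5(4) confirms weak convergence under uniform continuity. Theorem 5.4(3) shows that it cannot be proved by showing that the residuals of the iterates vanish.

## 6. Conclusion

We determined the worst-case order of the best residual of FRB with linesearch for every modulus of continuity. For the last iterate, restarting composes the modulus with itself, and not restarting costs a factor $\sqrt{\log N}$. Both losses occur. They are avoided by returning the iterate with the smallest $\|u_n\|$, which requires no additional evaluation of $B$.

For logarithmic moduli, all three rates are sharp. For Hölder moduli, the last-iterate exponents are sharp in the limit $\theta\to0$, and their exact dependence on $\theta$ remains open. The lower bounds concern this algorithm and use dimensions that grow with $N$; they are not lower bounds for all first-order methods.
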